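# How Much of the Covariance Must a Planner Search? An ETH-Tight Trade-off for Minimum Sensing Navigation in Gaussian Belief Space

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the running time of minimum sensing navigation in Gaussian belief space depends on the required solution quality. The robot moves in a $d$-dimensional occupancy grid of side $N$ and pays for both travel and information. The numerical data are bounded in terms of $N$, and the benchmark is the best path whose covariance stays above $I/N$. For every $1<\kappa\le d$, we give a roadmap algorithm that comes within a factor $\kappa$ of this benchmark in time $N^{O(d^2/\kappa)}$. We prove that, under the Exponential Time Hypothesis (ETH), no deterministic algorithm improves this exponent by more than an absolute constant factor. The algorithm rests on a sharp compression theorem: the covariances of any belief chain can be replaced by smaller ones from a family with $d(k-1)+2$ parameters, while the information cost grows by a factor of at most $d/k$. Finally, with no complexity assumption, we show that for $d\ge32\kappa$ a roadmap whose covariances are sampled independently of the obstacles needs $N^{\Omega(d^2/\kappa)}$ of them in the worst case.

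## 1 Introduction

A robot that knows its position only approximately must decide where to go and how accurately to localize on the way. Minimum sensing navigation (Pedram et al. 2022) treats both decisions as one shortest path problem. A plan is a path of Gaussian beliefs whose confidence ellipsoids avoid the obstacles. Its cost is the distance traveled plus a multiple of the information acquired.

Zinage et al. (2023) introduced the sampling-based planner IG-PRM\* for this problem and studied its asymptotic optimality. IG-PRM\* samples means and full covariance matrices, so it searches a space of dimension $d(d+3)/2$. With $n$ samples, its connection radius is of order $(\log n/n)^{2/(d(d+3))}$. The authors leave the reduction of the computational burden and the improvement of the convergence rate for future work.

This raises the question of whether the quadratic dimension belongs to the algorithm or to the problem. A better planner might sample only means and compute covariances by other methods, or use a better sampling distribution. It might also restrict the shape of the covariances and lose little.

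We answer this question, up to absolute constants in the exponent, for occupancy grids of side $N$ with bounded data and covariances bounded below by $I/N$. Assuming ETH, the best deterministic running time for approximation ratio $1<\kappa\le d$ is
$$N^{\Theta(d^2/\kappa)}.$$
Thus every fixed ratio requires an exponent quadratic in $d$, as for a search over all covariances. An exponent linear in $d$, as in planning without uncertainty, is possible only for ratios of order $d$. One family of low-rank roadmaps attains the whole trade-off.

## 2 Related work

### 2.1 Belief space motion planning

Sampling-based planners for deterministic problems have asymptotic guarantees (Karaman and Frazzoli 2011) and finite-sample guarantees on grids (Janson et al. 2018). In belief space, Ho et al. (2022) point out the quadratic growth of the search dimension. Two recent planners, for other objectives, avoid it. PRISM (Rose et al. 2026) first shrinks the covariance to an isotropic one, plans the mean, and then optimizes locally. BLT\* (Preston-Krebs et al. 2026) uses isotropic beliefs throughout. We are not aware of an earlier bound on the loss caused by such restrictions in minimum sensing navigation, or of a lower bound showing that the quadratic dimension is needed.

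### 2.2 Low-rank covariance models

Diagonal or isotropic matrices with low-rank corrections are used to reduce the cost of filtering (Chang et al. 2023; Bonnabel et al. 2024). Our compression step and its amortized analysis are inspired by the Frequent Directions sketch (Liberty 2013), its predecessor (Misra and Gries 1982), and its regularized variant (Luo et al. 2019). Those results bound an additive approximation error. We need a multiplicative bound on a log-determinant cost, in the presence of process noise.

### 2.3 Complexity of planning

Hardness results for Euclidean shortest paths (Canny and Reif 1987) and for finite POMDPs (Papadimitriou and Tsitsiklis 1987) do not address the dimension of the covariance. Our lower bound uses two known tools. One is the hardness of approximating parameterized set cover (Karthik et al. 2019), through the gap construction of Lin (2019) as developed by Karthik and Livni Navon (2021). The other is the subspace-evasive sets of Dvir and Lovett (2012). We include proofs of the versions we need and claim no novelty for them.

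### 2.4 Technical contributions

The contributions are the following. Items 2–4 concern the instances and the benchmark of Section 4.2.

1. We prove that covariances with $k-1$ exceptional directions suffice to bring the information cost of any chain within a factor $d/k$, and that this factor is sharp (Theorem 2).
2. We give a roadmap algorithm with ratio $d/k+\varepsilon$ and running time $(N/\varepsilon)^{O(dk)}$ for fixed $d$ (Theorem 3). For $k=d$ it is an approximation scheme.
3. We prove that, for $d\ge32\kappa$, no obstacle-independent covariance sampler improves the resulting exponent by more than a constant factor (Theorem 4). This result is unconditional and applies to IG-PRM\*.
4. We prove the same for all deterministic algorithms and all $\kappa\le d$ under ETH (Theorem 1).

### 2.5 Outline of the paper

Section 3 recalls the model, and Section 4 states the problem and the main result. Section 5 presents the compression theorem and the algorithm, which Section 6 analyzes. Section 7 proves the lower bounds, and Section 8 concludes.

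### 2.6 Notation and convention

The symbol $\preceq$ denotes the Loewner order, and $\|\cdot\|$ the Euclidean or spectral norm. Logarithms are natural, and $\log^+t=\max\{0,\log t\}$. For $P\succ0$, let
$$\mathcal E(x,P)=\{y:(y-x)^\top P^{-1}(y-x)<1\}.$$
The usual confidence parameter $\chi^2$ has been set to one by scaling all covariance matrices, which leaves costs unchanged. Constants in exponents are absolute. Multiplicative constants may depend on $d$ and $\kappa$.

## 3 Preliminaries

The model is that of Pedram et al. (2022) and Zinage et al. (2023).

### 3.1 Dynamic model

A belief is a pair $b=(x,P)$ with mean $x\in\mathbb R^d$ and covariance $P\succ0$. Moving a distance $\ell$ without sensing changes the covariance to $P+\ell W$, where $W\succ0$ is the noise intensity.

### 3.2 Gaussian belief space

The information needed to pass from covariance $A$ to covariance $B$ is
$$\delta(A,B)=\min\left\{\tfrac12\log\det A-\tfrac12\log\det Q:\ 0\prec Q\preceq A,\ Q\preceq B\right\}.\tag{1}$$
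For a weight $\alpha\ge0$, the cost of a transition from $b=(x,P)$ to $b'=(x',P')$ is
$$\mathcal D(b,b')=\ell+\alpha\,\delta(P+\ell W,P'),\qquad \ell=\|x'-x\|.$$

**Lemma 1.** *The minimum in (1) is attained, and*
$$\delta(A,B)=\frac12\max_U\log\frac{\det(U^\top AU)}{\det(U^\top BU)},\tag{2}$$
*where $U$ ranges over matrices with linearly independent columns and the empty matrix contributes zero. Moreover:*

(i) *$\delta$ is nondecreasing in $A$ and nonincreasing in $B$. It equals $0$ if $A\preceq B$, and $\frac12\log(\det A/\det B)$ if $B\preceq A$.*

(ii) *$\delta$ and $\mathcal D$ satisfy the triangle inequality.*

(iii) *$\delta(A+C,B+C)\le\delta(A,B)$ for $C\succeq0$.*

(iv) *$\delta(tA,tB)=\delta(A,B)$ for $t>0$. If $A\preceq(1+t)B$, then $\delta(A,B)\le dt/2$.*

*Proof.* See Appendix A.

### 3.3 Chains and paths

Let $\mathcal X_{\rm obs}$ be a closed obstacle set. A belief $(x,P)$ is *collision-free* if $\mathcal E(x,P)$ is disjoint from $\mathcal X_{\rm obs}$. A transition from $(x,P)$ to $(x',P')$ is collision-free if
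$$\big(x+\lambda(x'-x),\ P+\lambda\ell W\big)$$
is collision-free for all $\lambda\in[0,1]$. It is *lossless* if $P'\preceq P+\ell W$.

A *chain* is a finite sequence of beliefs $b_i=(x_i,P_i)$, $0\le i\le K$. With $\ell_i=\|x_i-x_{i-1}\|$, its *information* is
$$\mathcal I=\sum_{i=1}^K\delta(P_{i-1}+\ell_iW,P_i),$$
and its cost is $\sum_i\ell_i+\alpha\mathcal I$. A *path* is a map $\gamma(t)=(x(t),P(t))$ on $[0,1]$ with continuous mean.

## 4 Problem Formulation

### 4.1 Path length

Each partition of $[0,1]$ selects a chain from a path $\gamma$. The cost $c(\gamma)$ is the supremum of the costs of these chains.

Conversely, a chain defines a path that moves without sensing along each transition and then jumps to the next covariance. This path has the same cost as the chain. Indeed, refining a partition never lowers its cost, by Lemma 1(ii), and every partition that contains the jump times gives exactly the cost of the chain.

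### 4.2 Problem statement

An *instance of size $N$* in dimension $d\ge2$ consists of the following.

- The obstacle set is the complement of $(0,N)^d$ together with some closed unit cells of the integer lattice. It is given as an array of $N^d$ bits.
- The beliefs $b_{\rm init}=(x_{\rm init},P_{\rm init})$ and $b_{\rm goal}=(x_{\rm goal},P_{\rm goal})$ are collision-free and have distinct integer means.
- The eigenvalues of $W$, $P_{\rm init}$ and $P_{\rm goal}$ lie in $[1/N,N]$. Their entries and $\alpha$ are rationals whose numerators and denominators are at most $N$ in absolute value.

A path is *feasible* if it leads from $b_{\rm init}$ to $b_{\rm goal}$ through collision-free beliefs. A chain is feasible if it leads from $b_{\rm init}$ to $b_{\rm goal}$ through collision-free transitions. The benchmark is
$$c^\star=\inf\{c(\gamma):\ \gamma\text{ is feasible and }P(t)\succeq I/N\text{ for all }t\}.$$
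The lower bound on the covariance plays the role of the parameter $\rho$ in Zinage et al. (2023). No bound is placed on the length of the path. Note that $c^\star\ge1$.

**Assumption 1.** $c^\star<\infty$.

A *$\kappa$-approximation algorithm* returns a feasible chain with rational entries and cost at most $\kappa c^\star$. Its output need not satisfy $P\succeq I/N$.

### 4.3 Main result

ETH (Impagliazzo and Paturi 2001) asserts that, for some $\varepsilon_0>0$, no deterministic algorithm decides 3-SAT on $v$ variables in time $O(2^{\varepsilon_0v})$.

**Theorem 1.** *Consider instances of size $N$ that satisfy Assumption 1.*

(a) *There is an absolute constant $C$ such that, for all $d\ge2$ and $1<\kappa\le d$, some deterministic $\kappa$-approximation algorithm runs in time $O(N^{Cd^2/\kappa})$.*

(b) *Assume ETH. There is an absolute constant $\beta>0$ such that, for all $d\ge2$ and $1\le\kappa\le d$, no deterministic $\kappa$-approximation algorithm runs in time $O(N^{\beta d^2/\kappa})$. This holds even if $W$, $P_{\rm init}$ and $P_{\rm goal}$ are multiples of the identity.*

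Part (a) is proved in Section 6 and part (b) in Section 7.

## 5 Low-Rank IG-PRM Algorithm

### 5.1 Compression of covariances

For $1\le k\le d$, let $\mathcal F_k$ be the set of positive definite matrices of the form
$$\xi P_{\rm init}+\omega W-ZZ^\top,\qquad \xi,\omega\ge0,\quad Z\in\mathbb R^{d\times(k-1)}.\tag{3}$$
This family has $d(k-1)+2$ parameters and is closed under motion without sensing.

**Theorem 2.** *Let $(x_i,P_i)_{i=0}^K$ be a chain with $P_0=P_{\rm init}$ and information $\mathcal I$. There are matrices $P_i'\in\mathcal F_k$, with $P_0'=P_0$ and $P_i'\preceq P_i$, such that the chain $(x_i,P_i')_{i=0}^K$ is lossless and has information*
$$\mathcal I'\le\frac dk\,\mathcal I.$$
*For every $d$ and $k$, the factor $d/k$ is the best possible.*

Since the means are unchanged and the covariances are smaller, collision-free transitions remain collision-free.

*Proof.* Along with $P_i'$ we construct a reference matrix $R_i=\xi_iP_{\rm init}+\omega_iW$ such that $R_i-P_i'$ is positive semidefinite of rank at most $k-1$. The potential is $\Phi_i=\delta(R_i,P_i')\ge0$. We start with $R_0=P_0'=P_{\rm init}$, so $\Phi_0=0$. Write $g_i=\delta(P_{i-1}+\ell_iW,P_i)$.

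Given step $i-1$, put
$$\hat R=R_{i-1}+\ell_iW,\qquad \hat P=P_{i-1}'+\ell_iW,\qquad \hat\Phi=\delta(\hat R,\hat P).$$
By Lemma 1(iii), $\hat\Phi\le\Phi_{i-1}$. Let $Q$ attain the minimum in $\delta(\hat P,P_i)$. Then $Q\preceq P_i$ and $Q\preceq\hat P\preceq\hat R$. Since $P'_{i-1}\preceq P_{i-1}$, we also have
$$\delta(\hat P,Q)=\delta(\hat P,P_i)\le g_i.$$

Diagonalize the two matrices simultaneously as $\hat R=GG^\top$ and $Q=G\operatorname{diag}(\mu_j)G^\top$, with $0<\mu_1\le\dots\le\mu_d\le1$. Define
$$R_i=\mu_k\hat R,\qquad P_i'=G\operatorname{diag}\big(\min\{\mu_j,\mu_k\}\big)G^\top.$$
Then $R_i-P_i'$ is positive semidefinite of rank at most $k-1$. Also $P_i'\preceq Q$, so $P_i'\preceq P_i$ and the transition is lossless.

Let $\Delta=-\frac12\log\mu_k$. We have $\Phi_i=\frac12\sum_{j<k}\log(\mu_k/\mu_j)$, and hence
$$\Phi_i+k\Delta=-\frac12\sum_{j\le k}\log\mu_j\le\delta(\hat R,Q)=\hat\Phi+\delta(\hat P,Q)\le\hat\Phi+g_i.\tag{4}$$
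Because $P_i'\preceq\hat P\preceq\hat R$, the information of the new transition is
$$\delta(\hat P,P_i')=\delta(\hat R,P_i')-\hat\Phi=d\Delta+\Phi_i-\hat\Phi.$$
Bounding $\Delta$ by (4) and using $\hat\Phi\le\Phi_{i-1}$ gives
$$\delta(\hat P,P_i')\le\frac dk\,g_i+\Big(\frac dk-1\Big)(\Phi_{i-1}-\Phi_i).$$
The last term telescopes to a nonpositive number, which proves the bound.

For sharpness, take $P_{\rm init}=W=I$ and a single transition of length zero. Let $P_1$ be diagonal, with its first $k$ entries equal to $t<1$ and the others equal to $1$. Then $\mathcal I=\frac k2\log(1/t)$.

Suppose that $P_1'=\sigma I-ZZ^\top\preceq P_1$. Some unit vector $e$ in the span of the first $k$ coordinates satisfies $Z^\top e=0$, so $\sigma=e^\top P_1'e\le t$. Thus $P_1'\preceq tI$ and $\mathcal I'\ge\frac d2\log(1/t)$. ∎

**Remark 1.** If $P_{\rm init}$ and $W$ are isotropic, then $\mathcal F_1$ consists of the isotropic covariances. These lose at most a factor $2$ in information in the plane and a factor $3$ in space. In space, one exceptional direction lowers the factor to $3/2$.

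### 5.2 Low-Rank IG-PRM algorithm

Algorithm 1 builds a roadmap in which the covariances come from a grid on the parameters of $\mathcal F_k$.

> **Algorithm 1: Low-Rank IG-PRM**
>
> **Inputs:** an instance of size $N$, an integer $1\le k\le d$, and $\varepsilon\in(0,1]$.
>
> 1. $\Lambda\leftarrow\lceil10dN/\varepsilon\rceil$, and $\mathcal G\leftarrow$ the multiples of $\Lambda^{-15}$ in $[-\Lambda^3,\Lambda^3]$.
> 2. $\mathcal P\leftarrow$ the matrices (3) in $\mathcal F_k$ whose parameters all lie in $\mathcal G$.
> 3. $B\leftarrow\big((\mathcal G\cap[0,N])^d\times\mathcal P\big)\cup\{b_{\rm init},b_{\rm goal}\}$.
> 4. $E\leftarrow$ all pairs $(b,b')\in B^2$ whose transition is collision-free.
> 5. **Return** a shortest path from $b_{\rm init}$ to $b_{\rm goal}$ in $(B,E)$, with the weights $\mathcal D(b,b')$ approximated by nonnegative rationals to within $\varepsilon/(4|B|)$.

The set $\mathcal P$ does not depend on the obstacles. Since $|\mathcal G|\le\Lambda^{19}$, the roadmap has at most $\Lambda^{19(dk+2)}+2$ nodes.

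## 6 Approximation Guarantee of Low-Rank IG-PRM

**Theorem 3.** *On an instance satisfying Assumption 1, Algorithm 1 returns a feasible chain of cost at most $(d/k+\varepsilon)c^\star$. For fixed $d$ it runs in time $(N/\varepsilon)^{O(dk)}$.*

### 6.1 Outline of the proof

We cut a feasible path into short pieces and shrink its ellipsoids slightly to create clearance. We then compress the covariances by Theorem 2 and round the result to the roadmap. Every error other than the factor $d/k$ is charged to the distance traveled. We use the constants
$$\theta=\Lambda^{-3},\qquad\tau=\Lambda^{-5},\qquad\eta=\Lambda^{-13}.$$

### 6.2 Construction of a compressed chain

Let $\gamma$ be feasible, with finite cost and $P(t)\succeq I/N$. Its mean has length $L$, where $1\le L\le c(\gamma)$. Cut the mean into $K=\lceil L/\tau\rceil$ arcs of length at most $\tau$. The resulting chain $(x_i,P_i)_{i=0}^K$ satisfies
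$$\ell_i\le\tau,\qquad\sum_i\ell_i+\alpha\mathcal I\le c(\gamma).$$

Consider the chain that starts at $b_{\rm init}$ and continues through $(x_i,(1-\theta)P_i)$ for $0\le i\le K$. Its first transition has information at most $d\theta$. We have $W\preceq N^2P_{i-1}$ and $1/(1-\theta)\le1+2\theta$. Lemma 1 therefore bounds the information of each later transition by
$$\delta\big(P_{i-1}+(1+2\theta)\ell_iW,\ P_i\big)\le\delta(P_{i-1}+\ell_iW,P_i)+d\theta N^2\ell_i.$$
The total is at most $\mathcal I+2d\theta N^2L$.

Theorem 2 now gives $P_i'\in\mathcal F_k$ with $P_i'\preceq(1-\theta)P_i$, for $0\le i\le K$. Set
$$P_i''=P_i'+\tau P_{\rm init}\succeq(\tau/N)I.$$
By Lemma 1(i) and (iii), this addition does not increase the information. Hence the chain $b_{\rm init},(x_0,P_0''),\dots,(x_K,P_K'')$ costs at most
$$\sum_i\ell_i+\alpha\frac dk\big(\mathcal I+2d\theta N^2L\big)\le\frac dk\,c(\gamma)+\frac{\varepsilon L}4,\tag{5}$$
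where we used $\alpha\le N$ and $2d^2N^3\theta\le\varepsilon/4$.

### 6.3 Rounding to the roadmap

The ellipsoid $\mathcal E(x_i,P_i)$ lies in $[0,N]^d$, so $P_i'\preceq P_i\preceq dN^2I$. Write $P_i'$ in the form (3). Testing it on a unit vector orthogonal to the columns of $Z$ gives $\xi+\omega\le dN^3$. Since $P'_i\succ0$, it follows that $\|Z\|^2\le dN^4$.

All parameters of $P_i''$ therefore lie in the range of $\mathcal G$. Rounding them to $\mathcal G$ changes the matrix by at most $5d^2N^2\Lambda^{-15}\le\eta$. We obtain $\tilde P_i\in\mathcal P$ and grid points $\tilde x_i$ with
$$\|\tilde P_i-P_i''\|\le\eta,\qquad\|\tilde x_i-x_i\|\le\eta,\qquad\tilde x_0=x_{\rm init},\qquad\tilde x_K=x_{\rm goal}.$$
The new transition lengths satisfy $|\tilde\ell_i-\ell_i|\le2\eta$.

**Lemma 2.** *The chain $b_{\rm init},(\tilde x_0,\tilde P_0),\dots,(\tilde x_K,\tilde P_K),b_{\rm goal}$ is feasible and costs at most $(d/k+\varepsilon/2)c(\gamma)$.*

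*Proof.* During the transition that leaves $(\tilde x_{i-1},\tilde P_{i-1})$, for $1\le i\le K$, the covariance is at most
$$(1-\theta)P_{i-1}+5\tau NI\preceq(1-\theta/2)P_{i-1}.$$
The mean stays within distance $2\tau$ of $x_{i-1}$. In the norm defined by $P_{i-1}^{-1}$, this distance is at most $2\tau\sqrt N\le\theta/4$. Since $\sqrt{1-\theta/2}+\theta/4\le1$, the moving ellipsoid stays inside $\mathcal E(x_{i-1},P_{i-1})$, which is free of obstacles.

The first transition has length zero and is collision-free because $b_{\rm init}$ is. The covariance estimate above also gives $\tilde P_K\preceq P_K=P_{\rm goal}$, so the last transition is collision-free and has cost zero.

For the cost, $P_i''\succeq(\tau/N)I$ implies
$$\tilde P_{i-1}+\tilde\ell_iW\preceq\Big(1+\frac{3\eta N^2}\tau\Big)(P_{i-1}''+\ell_iW),\qquad P_i''\preceq\Big(1+\frac{2\eta N}\tau\Big)\tilde P_i.$$
By Lemma 1(ii) and (iv), rounding adds at most
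$$2\eta+3\alpha d\eta N^2/\tau\le5d\eta N^3/\tau$$
to the cost of a transition. There are $K+1\le3L/\tau$ affected transitions. The total increase is at most $15dN^3\Lambda^{-3}L\le\varepsilon L/4$. Combining this with (5) and $L\le c(\gamma)$ proves the lemma. ∎

*Proof of Theorem 3.* Taking the infimum over $\gamma$ in Lemma 2 shows that the roadmap contains a chain of cost at most $(d/k+\varepsilon/2)c^\star$. The approximation of the weights adds at most $\varepsilon/2\le\varepsilon c^\star/2$.

Whether a transition meets a given cell, or a half-space outside the workspace, is an existential sentence over the reals. It has $O(d)$ variables and constraints of bounded degree. For fixed $d$, such a sentence is decidable in time polynomial in the bit length (Renegar 1992). The weights can be approximated in polynomial time through the eigenvalue formula in Appendix A. There are $|B|^2$ transitions and $N^d$ cells, which gives the time bound. ∎

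*Proof of Theorem 1(a).* Take a rational $\varepsilon$ with $0<\varepsilon\le\min\{1,(\kappa-1)/2\}$, and let $k=\lceil d/(\kappa-\varepsilon)\rceil$. Then $k\le d$, $d/k+\varepsilon\le\kappa$ and $k\le3d/\kappa$. Apply Theorem 3. ∎

## 7 Lower Bounds

### 7.1 Outline of the proof

The hard maps consist of walls with thin, tilted doors. To pass a door, the robot must know its position accurately along the normals of the door. A direction that has been measured once can be reused at later walls.

We take the normals from a set of $N^{\Omega(d)}$ integer vectors, only boundedly many of which lie in any subspace of about half the dimension. A plan that uses $k$ normals pays for at most $k$ directions. A plan that uses many normals must pay for $\Omega(d)$ directions. A good planner must therefore find the right $k$ normals among $N^{\Omega(dk)}$ choices.

Until the last step of Section 7.5, assume that $\kappa\ge1$ and $d\ge32\kappa$. Put
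$$m=d-1,\qquad s=\lfloor m/2\rfloor,\qquad h=m^s,\qquad k=\lfloor s/(8\kappa)\rfloor.$$
Then $m\ge d/2$, $s\ge d/4$, $k\ge1$ and $k\ge d/(64\kappa)$. Let $p$ be a prime that is sufficiently large in terms of $d$.

**Lemma 3** (after Dvir and Lovett 2012). *In time $O(p^{m+1})$ one can construct a set $S$ of at least $p^{m/2}-1$ nonzero vectors in $\{0,\dots,p-1\}^m$ such that every real subspace of dimension at most $s$ contains at most $h$ of them.*

*Proof.* See Appendix B.

### 7.2 Construction of walls and doors

Write points as $x=(z,y)\in\mathbb R\times\mathbb R^m$, and identify $a\in S$ with $(0,a)\in\mathbb R^d$. Set
$$r=(4mp)^2,\quad N=p^6,\quad\alpha=p^5,\quad W=I/N,\quad P_{\rm init}=r^2I,\quad P_{\rm goal}=2r^2I.$$

A *door* is a nonempty list $F$ of vectors from $S$, called its normals. If $a_1$ is its first normal, its center is $y_F=6r(a_1+\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. Its opening is
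$$H_F=\{(z,y):\ \|y-y_F\|_\infty\le2r,\ \ |a^\top(y-y_F)|\le2\|a\|\text{ for all }a\in F\}.$$

There are $u\le p$ *walls*. Wall $j$ is the slab $|z-12jr|\le3r$, and it has one or more doors with distinct centers. The obstacle cells are the cells of each wall that meet none of its openings. The initial and goal means are $(6r,6r\mathbf 1)$ and $(12ur+6r,6r\mathbf 1)$. For large $p$ this is an instance of size $N$.

**Lemma 4.** *Select one door in each wall, and let $q$ be the dimension of the span of all their normals. Then $c^\star\le\alpha(1+q\log r)$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto that span. At the start, reduce the covariance to $r^2(I-\Pi)+\Pi$. This costs $\alpha q\log r$, and there is no further sensing.

Before wall $j$, move within the plane $z=12jr-6r$ to the center of the selected door. Then move in the $z$ direction to $z=12jr+6r$. After the last wall, move to the goal. The total length is at most
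$$(u+1)(12r+6rp\sqrt m)\le\alpha\le N,$$
so the accumulated noise is at most $I$.

The covariance thus stays between $I$ and $P_{\rm goal}$. All semi-axes are less than $2r$, and the half-width along each selected normal is less than $2$. During a move in the $z$ direction, the ellipsoid lies in the selected opening and does not reach another wall. During the other moves it meets no wall. The final change to $P_{\rm goal}$ is free. ∎

### 7.3 Normals resolved by a path

We say that a covariance $P$ *resolves* $a\in S$ if
$$|a^\top e|\le3mp\qquad\text{for all }e\in\mathcal E(0,P)\text{ with }\|e\|\le2r.$$
Let $\operatorname{Res}(P)$ be the set of resolved vectors. It does not depend on the doors, and $P'\preceq P$ implies $\operatorname{Res}(P')\supseteq\operatorname{Res}(P)$.

**Lemma 5.** *If $(x,P)$ is collision-free and $x$ lies on the middle plane of a wall, then $P$ resolves all normals of some door of that wall.*

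*Proof.* The set $\{x+e:e\in\mathcal E(0,P),\ \|e\|\le2r\}$ is convex, free of obstacles, and contained in the wall. Each of its points lies in a free cell, and hence within $\ell_\infty$-distance $1$ of an opening.

These closed neighborhoods of the openings are pairwise disjoint, because distinct centers are at $\ell_\infty$-distance at least $6r$. By connectedness, the set lies in the neighborhood of a single opening $H_F$. There, every $a\in F$ satisfies
$$|a^\top(y-y_F)|\le2\|a\|+\|a\|_1\le3mp.$$
Apply this to $x+e$ and $x-e$ and subtract. ∎

The next lemma is the main step. It allows arbitrary sensing and forgetting, and it needs no lower bound on the covariance. Define the threshold
$$T=\tfrac12\alpha s\log r.$$
For large $p$ we have $T\le N$. The choice of $k$ gives
$$\kappa\,\alpha(1+k\log r)\le2\kappa k\alpha\log r\le T/2.\tag{6}$$

**Lemma 6.** *If a path $\gamma$ starts at $b_{\rm init}$ and $c(\gamma)<T$, then $\bigcup_t\operatorname{Res}(P(t))$ has at most $h$ elements.*

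*Proof.* Suppose otherwise. By Lemma 3, the union contains linearly independent vectors $a_1,\dots,a_s$. Choose a partition that includes a time at which each of them is resolved. Let $(x_i,P_i)_{i=0}^K$ be its chain, with transition informations $g_i$. Then $\sum_i\ell_i\le N$ and $\alpha\sum_ig_i<T$.

We first combine all the sensing into one matrix. Put
$$A_i=P_i+\Big(\sum_{j>i}\ell_j\Big)W\preceq P_i+I.$$
By Lemma 1(iii), $\delta(A_{i-1},A_i)\le g_i$. Let $Q_0=A_0$, and let $Q_i$ attain the minimum in $\delta(Q_{i-1},A_i)$. Then $Q_i\preceq Q_{i-1}$ and $Q_i\preceq A_i$. Since $Q_{i-1}\preceq A_{i-1}$,
$$\delta(Q_{i-1},Q_i)=\delta(Q_{i-1},A_i)\le g_i.$$
The matrix $Q=Q_K$ therefore satisfies
$$\delta(A_0,Q)\le\sum_ig_i<\frac s2\log r,\qquad Q\preceq P_i+I\quad\text{for all }i.\tag{7}$$
In particular, $Q\preceq(r^2+1)I$.

Next, suppose that $P_i$ resolves $a$, and take $w\in\mathcal E(0,Q)$. Put $e'=(P_i+I)^{-1}w$ and $e=P_ie'$, so that $w=e+e'$. By (7), $e'^\top(P_i+I)e'<1$. Hence $\|e'\|<1$ and $e\in\mathcal E(0,P_i)$. Also $\|e\|\le\|w\|\le2r$. It follows that
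$$|a^\top w|\le3mp+\|a\|\le4mp=\sqrt r.$$
Taking the supremum over $w$ gives $a^\top Qa\le r$.

Finally, let $U$ have columns $a_1,\dots,a_s$. Hadamard's inequality gives $\det(U^\top QU)\le r^s$. Since $U$ is an integer matrix of full column rank, $\det(U^\top U)\ge1$. As $A_0\succeq r^2I$, we get $\det(U^\top A_0U)\ge r^{2s}$. Formula (2) now gives $\delta(A_0,Q)\ge\frac s2\log r$, contradicting (7). ∎

### 7.4 Number of sampled covariances

**Theorem 4.** *Let $\kappa\ge1$ and $d\ge32\kappa$. For infinitely many $N$ there is a distribution on instances of size $N$, which satisfy Assumption 1 and differ only in their obstacles, with the following property. Let $\mathcal P$ be a set of $n$ covariances chosen independently of the obstacles. The probability that some feasible chain with covariances in $\mathcal P\cup\{P_{\rm init},P_{\rm goal}\}$ and arbitrary means costs at most $\kappa c^\star$ is*
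$$O\big((n+2)\,N^{-d^2/(1536\kappa)}\big).$$
*The same bound holds if the cost is measured after the covariances other than the first have been replaced by smaller ones.*

The last sentence covers the lossless modification that IG-PRM\* applies to its output.

*Proof.* Use one wall with one door, whose $k$ normals are independent and uniform in $S$. By Lemma 4 and (6), $\kappa c^\star<T$. Condition on $\mathcal P$, and suppose that a chain as in the statement exists.

Its mean crosses the middle plane of the wall during some transition. Let $P$ be the covariance at the start of that transition. At the crossing the covariance is at least $P$, so by Lemma 5 the set $\operatorname{Res}(P)$ contains all $k$ normals.

The chain whose cost is measured has a covariance $P'\preceq P$ at this node, and it costs less than $T$. Lemma 6 gives $|\operatorname{Res}(P)|\le|\operatorname{Res}(P')|\le h$.

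For a fixed $P$ with $|\operatorname{Res}(P)|\le h$, the probability of resolving all $k$ normals is at most $(h/|S|)^k$. A union bound gives
$$(n+2)(h/|S|)^k=O\big((n+2)N^{-mk/12}\big),$$
and $mk\ge d^2/(128\kappa)$. ∎

### 7.5 Running time of arbitrary algorithms

A planner that inspects the map can find the single door above. To hide the useful normals, we use the following form of gap set cover.

**Lemma 7** (after Lin 2019). *Fix $k$ and $h$. From a 3-CNF formula on $v$ variables one can construct, in time $2^{v/k}\operatorname{poly}(v)$, a set of at most $k2^{\lceil v/k\rceil}$ labels and $\operatorname{poly}(v)$ subsets of labels, called tests, with the following properties.*

- *If the formula is satisfiable, some set of $k$ labels meets every test.*
- *If it is unsatisfiable, no set of at most $h$ labels meets every test.*

*The polynomials depend on $k$ and $h$.*

*Proof.* See Appendix C.

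*Proof of Theorem 1(b).* We first treat $d/\kappa\ge C_0$, where $C_0\ge32$ is an absolute constant chosen below. Suppose that a $\kappa$-approximation algorithm runs in time $O(N^{\beta d^2/\kappa})$.

Given a formula with $v$ variables, $v$ large, apply Lemma 7. If some test is empty, the formula is unsatisfiable and we stop. Otherwise choose a prime
$$2^{3v/(km)}\le p\le4\cdot2^{3v/(km)}.$$
For large $v$ there are at most $p$ tests and at most $|S|$ labels. Identify the labels with distinct vectors in $S$. Build one wall for each test, with one door for each label in the test. The only normal of that door is its label. Lemma 4 shows that Assumption 1 holds.

If the formula is satisfiable, we can select doors that use at most $k$ normals in total. By Lemma 4 and (6), the algorithm returns a chain of cost at most $T/2$.

If the formula is unsatisfiable, consider any feasible path. It crosses the middle plane of every wall. By Lemma 5, the labels that it resolves meet every test, so there are more than $h$ of them. By Lemma 6, its cost is at least $T$.

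Evaluating the cost of the returned chain to within $T/8$ therefore decides the formula. The evaluation takes time polynomial in the output length, with an absolute exponent.

It remains to count the time. We have $N^d=p^{6d}=O(2^{36v/k})$. The map can be written in time $O(N^{2d})$ by testing each cell against each opening of its wall. Since $d/\kappa\le64k$, the planner takes time $O(N^{64\beta dk})=O(2^{2304\beta v})$. Thus 3-SAT is decided in time
$$O\big(2^{C_1(\beta+1/k)v}\big)$$
for an absolute constant $C_1$. As $k\ge C_0/64$, we can choose $C_0$ large and $\beta$ small so that $C_1(\beta+1/k)<\varepsilon_0$. This contradicts ETH.

Now let $d/\kappa<C_0$. Take $W=P_{\rm init}=P_{\rm goal}=I/N$ and $\alpha=1$. Separate the initial and goal means by a layer of $N^{d-1}$ cells, exactly one of which is free. For large $N$, Assumption 1 holds, because a ball of radius $N^{-1/2}$ passes through the free cell.

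Answer every query to this layer by "occupied". If the algorithm stops with two cells unread, its output cannot be feasible for both positions of the free cell. Hence it needs time $\Omega(N^{d-1})$. Since $d-1\ge d/2>d^2/(2C_0\kappa)$, the theorem holds in this range once $\beta\le1/(2C_0)$. ∎

**Remark 2.** The proofs of Theorems 1(b) and 4 remain valid if $c^\star$ is replaced by the infimum over all feasible paths. The condition $P(t)\succeq I/N$ is needed only for the upper bound.

## 8 Conclusion and Future Work

For minimum sensing navigation on occupancy grids with bounded data and a covariance floor, a ratio $1<\kappa\le d$ is attainable in time $N^{O(d^2/\kappa)}$, by a roadmap that keeps $O(d/\kappa)$ exceptional directions in each covariance. Under ETH this exponent is optimal up to an absolute factor. For obstacle-independent covariance sampling and $d\ge32\kappa$, it is optimal unconditionally.

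The constants in the exponents have not been optimized, and we have not tested the algorithm numerically. The lower bounds describe growth with $d$ and do not settle the best exponent for $d=2$ or $3$, although Theorem 2 is sharp in those dimensions too. The maps in the ETH reduction contain many doors. It remains open whether the same trade-off holds when the input is a short list of convex obstacles.

## Appendix A: Proof of Lemma 1

After a congruence we may assume that $B=I$ and $A=\operatorname{diag}(\sigma_j)$, where the $\sigma_j$ are the eigenvalues of $B^{-1}A$. Every admissible $Q$ in (1) has $Q_{jj}\le\min\{1,\sigma_j\}$. By Hadamard's inequality, $Q=\operatorname{diag}(\min\{1,\sigma_j\})$ is optimal. This gives the formula of Pedram et al. (2022, Lemma 1):
$$\delta(A,B)=\frac12\sum_j\log^+\sigma_j.$$

By eigenvalue interlacing, the ratio in (2) for a matrix $U$ with $q$ columns is at most the product of the $q$ largest $\sigma_j$. Equality holds for the corresponding eigenvectors. This proves (2). Statements (i) and (iv), and the triangle inequality for $\delta$, follow from the two formulas.

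For (iii), every $e\ne0$ satisfies
$$\frac{e^\top(A+C)e}{e^\top(B+C)e}\le\max\Big\{1,\frac{e^\top Ae}{e^\top Be}\Big\}.$$
By the Courant–Fischer theorem, each ordered eigenvalue of $(B+C)^{-1}(A+C)$ is at most the corresponding $\max\{1,\sigma_j\}$.

Finally, consider three beliefs with consecutive distances $\ell_1,\ell_2$ and end-to-end distance $\ell\le\ell_1+\ell_2$. Then
$$\begin{aligned}\delta(P_0+\ell W,P_2)&\le\delta(P_0+\ell_1W+\ell_2W,\,P_1+\ell_2W)+\delta(P_1+\ell_2W,P_2)\\&\le\delta(P_0+\ell_1W,P_1)+\delta(P_1+\ell_2W,P_2).\end{aligned}$$
This is the triangle inequality for $\mathcal D$, which is also Theorem 1 of Pedram et al. (2022). ∎

## Appendix B: Proof of Lemma 3

Work over $\mathbb F_p$, with $p>m$. Let $M$ be the $s\times m$ matrix with $M_{ij}=j^{\,i-1}$. Any $s$ of its columns are independent. Put $n_j=m+1-j$ and
$$f(x)=M(x_1^{n_1},\dots,x_m^{n_m})^\top.$$
Let $S$ be a largest fiber of $f$, with the zero vector removed. Then $|S|\ge p^{m-s}-1\ge p^{m/2}-1$, and $S$ can be found by enumeration.

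Let $V\subset\mathbb F_p^m$ be a subspace of dimension $s$. In reduced echelon form, $V$ is parametrized by the coordinates in a set $J$ of $s$ pivots. Each other coordinate $x_l$ is a linear form in the pivot coordinates $x_j$ with $j<l$. Multiply the equations of the fiber by the inverse of the submatrix of $M$ with columns $J$. On $V\cap S$ this gives
$$x_j^{n_j}=\phi_j+\sum_{l\notin J}\psi_{jl}\,x_l^{n_l},\qquad j\in J,$$
for some constants $\phi_j$ and $\psi_{jl}$.

Give each pivot variable $x_j$ the weight $1/n_j$. The left side has weight $1$. Every monomial on the right has weight less than $1$, because $x_l$ involves only pivots with $n_j>n_l$.

Repeated substitution therefore reduces every polynomial on $V\cap S$ to a combination of monomials in which each $x_j$ has exponent less than $n_j$. The process ends because only finitely many weights lie below any given bound. There are at most $m^s=h$ reduced monomials. Every function from $V\cap S$ to $\mathbb F_p$ is a polynomial, so $|V\cap S|\le h$.

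Integer vectors of real rank at most $s$ have rank at most $s$ modulo $p$. Representing $S$ in $\{0,\dots,p-1\}^m$ completes the proof. ∎

## Appendix C: Proof of Lemma 7

After removing repeated clauses, there are $O(v^3)$ clauses. Split the variables into $k$ blocks of size at most $\lceil v/k\rceil$. A label is a block together with an assignment to its variables. A label *satisfies* a clause if it makes one of its literals true.

There is one test for each pair $(J,f)$, where $J$ is a set of at most $h^2$ variables and $f$ maps each assignment $\sigma\in\{0,1\}^J$ to a clause. A label belongs to this test if, for some $\sigma$, it agrees with $\sigma$ on their common variables and satisfies $f(\sigma)$. For fixed $h$ there are polynomially many tests, and membership is decidable in polynomial time.

Suppose that the formula has a satisfying assignment, and take its $k$ restrictions to the blocks as labels. Given $(J,f)$, let $\sigma$ be its restriction to $J$. All $k$ labels agree with $\sigma$, and one of them satisfies $f(\sigma)$. Hence these labels meet every test.

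Now suppose that the formula is unsatisfiable, and take any set of at most $h$ labels. For each pair of them from the same block, put into $J$ one variable on which they differ. For each $\sigma\in\{0,1\}^J$, at most one chosen label per block agrees with $\sigma$. The agreeing labels extend to a full assignment, which falsifies some clause. Let $f(\sigma)$ be that clause. None of the chosen labels belongs to the test $(J,f)$. ∎
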